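# The exact exploration versus exploitation trade-off in fair infinite horizon Pareto multi-armed bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-armed bandits, Many objectives, Pareto regret, Fairness, Lower bounds

**Abstract:** An exploitative Pareto bandit algorithm should play all Pareto optimal arms equally often and the other arms rarely. Drugan and Manderick bounded the plays of an arm with gap $\varepsilon$ by about $8\ln(n\sqrt[4]{D})/\varepsilon^2$, for $n$ plays and $D$ objectives, without bounding the imbalance between optimal arms. We give an anytime algorithm whose largest imbalance over the whole infinite run has expectation at most 2 on every instance. Its finite-time regret bound is explicit in all $D$ objective-wise gaps. Among policies with bounded expected imbalance, it attains the minimax Pareto projection regret with its exact constant, $(1+o(1))(K-1)\sqrt{Dn/K}\,(\sqrt{\ln n}+\sqrt{\ln D})$ for $K$ arms, even when $D$ grows almost exponentially in $n$. It also attains the optimal logarithmic constant on every fixed instance with means below one. That constant is at least 16 times smaller than in the earlier bound.

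## 1 Introduction

A multi-armed bandit (MAB) models the repeated choice between actions with unknown random rewards. In the *multi-objective* version (MOMAB) of Drugan and Nowé (2013), each reward is a vector of $D$ objectives. Several arms are then usually optimal, and together they form the *Pareto front*. A learner has to avoid the arms below the front and to share its plays evenly among the arms on it.

Drugan and Manderick (2015) proposed *exploitative* algorithms, which play a whole estimated front in every round. Their main theorem bounds the expected number of plays of an arm at distance $\varepsilon_i$ from the front by
$$\frac{8\ln(n\sqrt[4]{D})}{\varepsilon_i^2}+1+\frac{\pi^2}{3}.\tag{1}$$
Their Pareto UCB2 lowers the constant 8 towards $1/2$, at the price of an additive term that is polynomial in $D$ and diverges in that limit. They prove no bound on the imbalance between optimal arms.

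Later work on Pareto regret, such as Xu and Klabjan (2023), mostly leaves even play aside. Guan and Xu (2026) obtain regret $O(K\ln n/g^\dagger)$, where $g^\dagger$ is the largest lead of an arm in one objective, by committing to a single optimal arm. The work closest to ours is Xu (2026). It combines balanced play with logarithmic regret and gives lower bounds of matching order for its unfairness measure. Its upper bounds assume that the front is stable under small perturbations, and their constants depend on the stability margin.

The goal of this paper is to find the exact cost of even play when the horizon, the gaps and the number of objectives vary together. A limit taken on a fixed instance does not show this cost, since it hides the effect of small gaps and of many objectives. Section 2 defines fairness and the quantities that describe its cost.

Section 3 introduces the *Fair Pareto Race*. We bound its imbalance by a universal constant, with no separation assumption (Theorem 1). We then replace (1) by a sharp finite-time bound (Theorem 2) and compute its logarithmic constant (Theorem 3).

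Section 4 proves lower bounds for all fair policies. They match the finite-time bound uniformly in $D$ on a family of Bernoulli instances (Theorem 4), give the exact minimax regret (Theorem 5), and match the logarithmic constant (Theorem 6). Theorems 2, 4 and 5 are the main contribution. Theorems 3 and 6 adapt the scalar theory of Burnetas and Katehakis (1996) and Honda and Takemura (2010).

Section 5 compares the bounds, and Section 6 gives our conclusions.

## 2 The fair multi-objective multi-armed bandits problem

There are $K\ge2$ arms. Arm $i$ yields i.i.d. rewards $X_{i,1},X_{i,2},\dots$ with law $P_i$ on $[0,1]^D$ and mean $\mu_i$. Different arms are independent, while the objectives of one arm may be dependent. A policy may randomise and does not know the horizon. We write $T_i(n)$ for the number of plays of arm $i$ among the first $n$, and $\hat\mu_{i,s}$ for the average of its first $s$ rewards.

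For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every objective. Arm $h$ *dominates* arm $i$ if $\mu_i\le\mu_h$ and $\mu_i\ne\mu_h$. The Pareto front $\mathcal A^*$ is the set of undominated arms. The gap of arm $i$ is
$$\varepsilon_i=\max_h\min_j(\mu_h^j-\mu_i^j)\ge0 .$$
The maximum is attained in $\mathcal A^*$, and every arm of $\mathcal A^*$ has gap zero.

### 2.1 The exploration vs exploitation trade-off in fair Pareto MABs

**The Pareto projection regret** is
$$R_p(n)=\sum_i\Delta_i\,\mathbb E T_i(n),\qquad \Delta_i=\sqrt D\,\varepsilon_i .$$
Theorem 1 of Drugan and Manderick (2015) is printed with $\Delta_i$ where (1) has $\varepsilon_i$. For $D>16$ the printed form would contradict Lai and Robbins (1985), as one sees by copying a scalar Bernoulli reward into all objectives. We therefore compare with (1).

**The Pareto variance regret** $R_v(n)$ is the variance of the numbers $\mathbb ET_i(n)$, $i\in\mathcal A^*$. It can be small even when every single run ignores most of the front. We ask for more.

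**Definition.** Let $q\ge1$. A policy is *$(q,B)$-fair* if, on every instance and for all $h,i\in\mathcal A^*$,
$$\mathbb E\sup_n|T_h(n)-T_i(n)|^q\le B.\tag{2}$$

Under (2), the expected counts of the optimal arms lie in an interval of length $B^{1/q}$, so $R_v(n)\le B^{2/q}/4$. The basic case is $q=1$. The case $q=2$ also bounds the expected variance of the realised counts.

### 2.2 The cost of a dominated arm

Let $\mu_i<\mu_h$. Order the objectives so that the differences $g_k=\mu_h^k-\mu_i^k$ satisfy $0<g_1\le\dots\le g_D$. Define
$$H(\ell)=\max_{1\le k\le D}\frac{(\sqrt\ell+\sqrt{\ln k})^2}{g_k^2},\qquad
\Phi_{hi}(n)=\max\Big\{H\big(q\ln g_1^{-2}\big),\ \tfrac12H(q\ln n)\Big\}.$$
The first term of $\Phi_{hi}$ is the cost of separating two arms that must be played equally often until they are separated. The second is the cost of keeping them separated up to time $n$, once $\mu_h$ is known accurately. We will use
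$$g_1^2\,\Phi_{hi}(n)\ge\tfrac12\ln n.\tag{3}$$

For a law $Q$ on $[0,1]^D$, let $m(Q)$ be its mean. Call $Q$ *admissible* if no arm $h$ has $m(Q)<\mu_h$. Put
$$I_i=\inf\{\mathrm{KL}(P_i,Q):Q\text{ admissible}\}.$$
An admissible mean exceeds $\mu_i$ by at least $\varepsilon_i$ in some objective. Pinsker's inequality therefore gives $I_i\ge2\varepsilon_i^2$. If all means are below $\mathbf 1=(1,\dots,1)$, mixing $P_i$ with the point mass $\delta_{\mathbf 1}$ shows that $I_i<\infty$.

## 3 Exploration vs exploitation trade-off in the Fair Pareto Race

The algorithm keeps the rounds of Drugan and Manderick (2015). It leaves an arm out only on evidence that the arm is dominated, as in racing (Maron and Moore, 1994) and Pareto front identification (Auer et al., 2016). No arm is removed permanently.

### 3.1 The Fair Pareto Race

For real $t\ge2$, set
$$\ell_t=\ln(K^2t^q),\qquad \beta_t=\ell_t+6\ln\ell_t+8,\qquad w(u,s)=\sqrt{\tfrac12\big(\tfrac1u+\tfrac1s\big)}.$$
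For a probability vector $b=(b_0,\dots,b_D)$ and $x\in[0,1)^D$, set
$$V_{b,x}(X)=b_0+\sum_{j=1}^Db_j\frac{1-X^j}{1-x^j}.$$
Let $n_i$ and $\hat\mu_i$ be the count and empirical mean of arm $i$ at the start of round $t$. Let $\mathcal U_{i,t}$ be the set of $x\in[0,1)^D$ for which no $h\neq i$ satisfies $x<\hat\mu_h-\sqrt{\beta_t/(2n_h)}\,\mathbf 1$. Arm $i$ is *skipped* in round $t$ if one of the following tests fires.

- **(a)** Some arm $h$ has $\hat\mu_h-\hat\mu_i>\sqrt{\beta_t}\,w(n_h,n_i)\mathbf 1$.
- **(b)** Some arm $h$ has $\hat\mu_h>\hat\mu_i$, and every $x\in\mathcal U_{i,t}$ satisfies
$$\max_b\prod_{r=1}^{n_i}V_{b,x}(X_{i,r})\ge(n_i+1)^De^{\beta_t}.$$

> **Algorithm 1** Fair Pareto Race
>
> **Require:** $q\ge1$
> 1. In round 1, play every arm.
> 2. **for** $t=2,3,\dots$ **do**
> 3. &emsp;Let $\mathcal A^{(t)}$ be the set of arms for which neither test fires.
> 4. &emsp;Play each arm of $\mathcal A^{(t)}$ once, then update the counts and means.
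> 5. **end for**

An arm maximising $\hat\mu_i^1$ is never skipped, so no round is empty.

The threshold in (a) does not involve $D$. A false claim of dominance is false in some particular objective, so no union bound over objectives is needed. This is the intersection–union principle of Berger (1982).

Test (b) is a portfolio test of the kind used by Agrawal et al. (2021). It is needed only for Theorem 3. Since $V_{b,x}$ increases with $x$, it suffices to check the finitely many minimal points of $\mathcal U_{i,t}$, although this can be expensive for large $D$.

**Lemma 1.** *Let $\xi_u$ and $\zeta_s$ be the centred running means of two independent i.i.d. sequences, each with values in an interval of length one. For integers $u,s\ge1$ and reals $z\ge0$, $\beta\ge1$, $t\ge1$,*
$$\mathbb P\Big\{\sup_{u'\ge u}\xi_{u'}+\sup_{s'\ge s}\zeta_{s'}\ge z\,w(u,s)\Big\}\le e^{2-z^2},\tag{4}$$
$$\mathbb P\big\{\exists u',s'\le t:\ \xi_{u'}+\zeta_{s'}>\sqrt\beta\,w(u',s')\big\}\le e^{3-\beta}(1+\beta\ln t)^2.\tag{5}$$
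*The bound in (5) also holds for the event $\{\exists u'\le t:\xi_{u'}>\sqrt{\beta/(2u')}\}$.*

*Proof.* Running means form a reverse martingale. For $\lambda>0$, apply Doob's $L^r$ inequality to $e^{\lambda\xi_{u'}/r}$ and let $r\to\infty$. With Hoeffding's lemma this gives
$$\mathbb E\sup_{u'\ge u}e^{\lambda\xi_{u'}}\le e\,\mathbb Ee^{\lambda\xi_u}\le e^{1+\lambda^2/(8u)}.$$
By independence, the sum in (4) has moment generating function at most $\exp(2+\lambda^2w(u,s)^2/4)$. Chernoff's bound gives (4).

For (5), cover $[1,t]$ by at most $1+\beta\ln t$ cells $[e^{a/\beta},e^{(a+1)/\beta})$, $a=0,1,\dots$. On a pair of cells with least integers $u$ and $s$, we have $w(u',s')^2\ge e^{-1/\beta}w(u,s)^2$. Apply (4) with $z^2=\beta e^{-1/\beta}\ge\beta-1$ and sum over the pairs. The last claim follows by the same argument with one sequence. □

**Theorem 1.** *Run Algorithm 1 on any instance. Let $M_i$ be the total number of rounds in which arm $i$ is skipped, and let $M=\max\{M_i:\varepsilon_i=0\}$. Then $\mathbb EM^q\le1$, and the counts of any two arms of gap zero never differ by more than $M+1$. In particular, the algorithm is $(q,2^q)$-fair and $R_v(n)\le1$ for all $n$.*

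*Proof.* Let $\varepsilon_i=0$. If $\mu_i^j=1$ for some $j$, then $\hat\mu_i^j=1$ almost surely and $i$ is never skipped. So assume $\mu_i<\mathbf 1$. For every $h\ne i$, fix an objective $j(h)$ with $\mu_h^{j(h)}\le\mu_i^{j(h)}$. If $i$ is skipped in round $t$, one of three cases occurs.

1. Test (a) fires through some $h$. The event in (5) then occurs for $\xi_u=\hat\mu_{h,u}^{j(h)}-\mu_h^{j(h)}$ and $\zeta_s=\mu_i^{j(h)}-\hat\mu_{i,s}^{j(h)}$.
2. We have $\mu_i\notin\mathcal U_{i,t}$. The one-sequence event of Lemma 1 then occurs for some $h\neq i$, in objective $j(h)$.
3. The inequality in (b) holds at $x=\mu_i$.

For case 3 we use the following result of Cover and Ordentlich (1996). For nonnegative vectors $y_1,\dots,y_s\in\mathbb R^{D+1}$, the maximum of $\prod_r\langle b,y_r\rangle$ over probability vectors $b$ is at most $(s+1)^D$ times its average over uniformly distributed $b$. Since $\mathbb EV_{b,\mu_i}(X_{i,r})=1$, the average of $\prod_{r\le s}V_{b,\mu_i}(X_{i,r})$ over $b$ is a nonnegative martingale with mean one. In case 3 it reaches $e^{\beta_t}$. By Ville's inequality this has probability at most $e^{-\beta_t}$.

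Since $\ell_t\ge\max\{2,1+\ln t\}$, we have $\beta_t\le8\ell_t$ and $1+\beta_t\ln t\le8\ell_t^2$. Therefore
$$\mathbb P\{i\text{ is skipped in round }t\}\le2Ke^{3-\beta_t}\cdot64\ell_t^4=\frac{128e^{-5}}{Kt^q\ell_t^2}\le\frac1{Kt^q\ell_t^2}.$$
The $m$-th skipped round has index $t\ge m$, and so $m^q-(m-1)^q\le qt^{q-1}$. Hence
$$\mathbb EM_i^q\le\frac1K\sum_{t\ge2}\frac q{t\ell_t^2}\le\frac1K\int_1^\infty\frac{q\,dt}{t(2\ln K+q\ln t)^2}=\frac1{2K\ln K}\le\frac1K .$$
Summing over $i$ gives $\mathbb EM^q\le1$. Throughout round $t$, every arm of gap zero has a count between $t-1-M$ and $t$. Minkowski's inequality gives $\mathbb E(M+1)^q\le2^q$. □

These constants do not depend on $K$, $D$, the horizon or the instance. Optimal arms may be tied or arbitrarily close to being dominated.

### 3.2 The projection regret in finite time

**Theorem 2.** *Run Algorithm 1 on any instance, and let $n\ge\max\{K,3\}$. For every $h\in\mathcal A^*$ and every arm $i$ with $\mu_i<\mu_h$,*
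$$\mathbb ET_i(n)\le\big(\sqrt{H(\beta_n)}+3/g_1\big)^2,\tag{6}$$
$$\mathbb ET_i(n)\le\Bigg(1+C_q\sqrt{\frac{\ln(K\ln n)}{\ln n}}\Bigg)\Phi_{hi}(n),\tag{7}$$
*where $C_q$ depends only on $q$. In particular, every arm with $\varepsilon_i>0$ satisfies*
$$\mathbb ET_i(n)\le\big(\sqrt{\beta_n}+\sqrt{\ln D}+3\big)^2/\varepsilon_i^2.\tag{8}$$

*Proof.* Inequality (8) is (6) for an arm $h\in\mathcal A^*$ attaining $\varepsilon_i$. We prove (6) and (7).

**A good event.** For $y\ge0$, put $x=2+y$. Let $G(u,s,y)$ be the event that
$$\hat\mu^k_{h,u'}-\hat\mu^k_{i,s'}>g_k-(x+\sqrt{\ln k})\,w(u,s)\quad\text{for all }k,\ u'\ge u,\ s'\ge s.$$
We have $\sum_{k\ge2}k^{-1}e^{-2x\sqrt{\ln k}}\le\int_0^\infty e^{-2x\sqrt z}dz=1/(2x^2)$. By (4),
$$\mathbb P\{G(u,s,y)^c\}\le\sum_ke^{2-(x+\sqrt{\ln k})^2}\le e^{2-x^2}\Big(1+\frac1{2x^2}\Big)\le\tfrac12e^{-4y}.$$
Suppose that $G(u,s,y)$ holds and that
$$1/w(u,s)\ge\sqrt{H(\beta_t)}+(2+y)/g_1.\tag{9}$$
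Then $g_k\ge(\sqrt{\beta_t}+\sqrt{\ln k}+x)w(u,s)$ for every $k$. So test (a) skips $i$ in every round $r\le t$ that starts with $n_h\ge u$ and $n_i\ge s$.

**Proof of (6).** Put $N=T_i(n)-M-1$. If $N\ge s\ge1$, then $i$ is played in a round $r\le n$ that starts with $n_i=s+M$. In that round
$$n_h\ge r-1-M\ge s.\tag{10}$$
Let $a_1=\sqrt{H(\beta_n)}+2/g_1$. As $1/w(s,s)=\sqrt s$, condition (9) gives
$$\mathbb P\{N\ge s\}\le e^{-4g_1(\sqrt s-a_1)_+}.\tag{11}$$
For every $a>0$,
$$\int_0^\infty e^{-4g_1(\sqrt s-a)_+}ds=a^2+\frac a{2g_1}+\frac1{8g_1^2}.\tag{12}$$
Thus $\mathbb ET_i(n)\le2+a_1^2+a_1/(2g_1)+1/(8g_1^2)$. Since $g_1\le1$, this implies (6).

**Early and late rounds.** Set
$$\Lambda=\lceil\ln n\rceil,\qquad\theta=\tfrac12(1+1/\Lambda),\qquad v=\min\{n,2\Lambda a_1^2\},$$
$$S=\max\{H(\beta_v),\theta H(\beta_n)\},\qquad a_0=\sqrt S+2/g_1 .$$
Let $a_0^2\le s\le a_1^2$ and $y=g_1(\sqrt s-a_0)$. Suppose that $N\ge s$ and $M\le\Lambda s$, and consider the round $r$ in (10).

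- If $n_h<\Lambda s$, then $r\le n_h+1+M\le2\Lambda s$, so $r\le v$. Condition (9) holds with $u=s$ and $t=v$. Hence $G(s,s,y)$ fails.
- If $n_h\ge\Lambda s$, use $1/w(\Lambda s,s)=\sqrt{s/\theta}$ and $\theta\le1$. Condition (9) holds with $u=\Lambda s$ and $t=n$. Hence $G(\Lambda s,s,y)$ fails.

For all $s\le a_1^2$ we therefore have
$$\mathbb P\{N\ge s\}\le\mathbb P\{M>\Lambda s\}+e^{-4g_1(\sqrt s-a_0)_+}.$$
The terms $\mathbb P\{M>\Lambda s\}$ sum to at most $\mathbb EM\le1$. By (11), the values $s>a_1^2$ contribute at most $1+a_1/(2g_1)+1/(8g_1^2)$ to $\sum_s\mathbb P\{N\ge s\}$. Using (12) and $a_1\le\sqrt{2S}+2/g_1$, we get
$$\mathbb ET_i(n)\le4+a_0^2+\frac{a_0+a_1}{2g_1}+\frac1{4g_1^2}\le\big(\sqrt S+4/g_1\big)^2.\tag{13}$$

**Proof of (7).** Write $\lambda=\ln(K\ln n)\geq \ln 2$, $\eta=\sqrt{\lambda/\ln n}\le\sqrt2$ and $\Gamma=g_1\sqrt{\Phi_{hi}(n)}$. Implied constants below depend only on $q$. By (3), and because $\ln(2+z)/z$ is decreasing,
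$$1+\lambda+\ln(2+\Gamma^2)=O(\eta^2\Gamma^2).$$
The definition of $H$ gives
$$g_1\sqrt{H(\ell')}\le g_1\sqrt{H(\ell)}+\sqrt{(\ell'-\ell)_+}\,.$$
Since $\beta_n\le q\ln n+O(\lambda)$, we obtain $g_1\sqrt{\theta H(\beta_n)}\le(1+O(\eta))\Gamma$. It follows that $g_1^2v=O(\Gamma^2\ln n)$. Together with $\ell_v\le\ell_n$, this gives
$$\beta_v\le q\ln g_1^{-2}+O\big(\lambda+\ln(2+\Gamma^2)\big).$$
Hence $g_1\sqrt{H(\beta_v)}\le(1+O(\eta))\Gamma$ as well. Substituting in (13) proves (7). □

The leading term $\Phi_{hi}$ involves neither $K$ nor $|\mathcal A^*|$. The $k$-th closest objective enters only through $\sqrt{\ln k}$ and its own gap. For example, if $g_k\ge g_1(1+\sqrt{\ln k})$ for all $k$, then $H(\ell)=\ell/g_1^2$ for $\ell\ge1$, and (6) does not depend on $D$.

### 3.3 The projection regret on a fixed instance

**Theorem 3.** *Suppose all means are below $\mathbf 1$. For every arm with $\varepsilon_i>0$, Algorithm 1 satisfies $\limsup_n\mathbb ET_i(n)/\ln n\le q/I_i$.*

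*Proof.* For a map $\sigma:\mathcal A^*\to\{1,\dots,D\}$, define $c_\sigma\in[0,1)^D$ by $c_\sigma^j=\max\{\mu_h^j:\sigma(h)=j\}$, with $\max\emptyset=0$. Crepon et al. (2025) describe the undominated region by such maps. Every law with mean at least $c_\sigma$ is admissible.

Let $X\sim P_i$. Let $b^*$ maximise $\mathbb E\ln V_{b,c_\sigma}(X)$, and write $V^*=V_{b^*,c_\sigma}$. The Kuhn–Tucker conditions for a log-optimal portfolio state that each asset's return, divided by the optimal return, has expectation at most one (Cover and Thomas, 2006, Theorem 16.2.1). Here they read
$$\mathbb E[1/V^*]\le1,\qquad\mathbb E[(1-X^j)/V^*]\le1-c_\sigma^j .$$
So $Q=P_i/V^*+(1-\mathbb E[1/V^*])\delta_{\mathbf 1}$ is a probability law with $m(Q)\ge c_\sigma$. Hence $I_i\le\mathrm{KL}(P_i,Q)\le\mathbb E\ln V^*$.

Fix $0<I<I_i$, and take $\gamma\in(0,1)$ with $I_i+2\ln(1-\gamma)>I$. Put
$$b_\sigma=(1-\gamma)b^*+\gamma(1,0,\dots,0),\qquad f_\sigma=\ln\big((1-\gamma)V_{b_\sigma,c_\sigma}\big).$$
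Each $f_\sigma$ is bounded, and $\mathbb Ef_\sigma(X)>I$. Choose $0<d<\varepsilon_i/2$ with $1-c_\sigma^j+d\le(1-c_\sigma^j)/(1-\gamma)$ for all $\sigma$ and $j$. Then $\ln V_{b_\sigma,x}\ge f_\sigma$ whenever $x\ge c_\sigma-d\mathbf 1$.

Call a count $s$ *bad* if $\|\hat\mu_{i,s}-\mu_i\|_\infty>d$, or if $\sum_{r\le s}f_\sigma(X_{i,r})<sI+D\ln(s+1)$ for some $\sigma$. By Hoeffding's inequality, the expected number of bad counts is finite.

Call a round $t$ *bad* if $\hat\mu_h^j-\sqrt{\beta_t/(2n_h)}<\mu_h^j-d$ for some $h\in\mathcal A^*$ and some $j$. For $t\ge2M+2$ we have $n_h\ge t/2$, and for large $t$ we have $\sqrt{\beta_t/t}\le d/2$. A bad round with both properties requires $\hat\mu_{h,u}^j<\mu_h^j-d/2$ for some $u\ge t/2$. This has probability exponentially small in $t$. As $\mathbb EM\le1$, the expected number of bad rounds is finite.

Now suppose that round $t\le n$ and count $n_i$ are not bad, and that $n_i\ge\beta_n/I$. An optimal arm $h$ attaining $\varepsilon_i$ has $\hat\mu_h>\hat\mu_i$. Every $x\in\mathcal U_{i,t}$ satisfies $x\ge c_\sigma-d\mathbf 1$ for some $\sigma$. So test (b) fires. Each count and each round accounts for at most one play of $i$, whence $\mathbb ET_i(n)\le\beta_n/I+O(1)$. Divide by $\ln n$, let $n\to\infty$, and then let $I\uparrow I_i$. □

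## 4 Exploration vs exploitation trade-off in arbitrary fair policies

We first extend (2) to arms on the boundary of the dominated region.

**Lemma 2.** *For a $(q,B)$-fair policy, (2) also holds whenever $h\in\mathcal A^*$, $\varepsilon_i=0$ and $\mu_i\le\mu_h<\mathbf 1$.*

*Proof.* If $\mu_i=\mu_h$, then $i\in\mathcal A^*$. Otherwise replace $P_i$ by $(1-\gamma)P_i+\gamma\delta_{\mathbf 1}$. Every mean of arm $i$ strictly increases, so $i$ becomes Pareto optimal. For small $\gamma$, arm $h$ stays Pareto optimal, and (2) applies. As $\gamma\to0$, the law of the first $n$ plays converges in total variation. So (2) holds on the original instance with the supremum restricted to these plays. Let $n\to\infty$. □

Algorithm 1 treats dominated arms of gap zero like optimal arms. Lemma 2 shows that, for means below $\mathbf 1$, every fair policy does so.

### 4.1 A lower bound uniform in the number of objectives

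A single change of measure cannot detect the effect of $D$. We change measure in two stages. The first hides a shift in one of $k$ objectives, by the truncated second moment method of sparse detection (Ingster, 1997). The second continues that shift until two arms tie. The lengths of the two shifts add, which produces $\sqrt{\ln k}+\sqrt\ell$.

Fix $0<\rho\le1/4$ and put $\kappa=1/(1-4\rho^2)$. Consider finitely many independent Bernoulli variables with parameters in $[\frac12-\rho,\frac12+\rho]$, together with independent auxiliary data of fixed law. For two such laws with parameter vectors $r$ and $r'$, put $d(R,R')=\sqrt2\,\|r-r'\|_2$.

**Lemma 3.** *Split the Bernoulli variables into $k$ blocks. For $j\le k$, let $\mathbb Q_j$ differ from $\mathbb P$ only in block $j$. Let $0<x\le\sqrt\ell$. Suppose that an event $A$ satisfies, for every $j$,*
$$\mathbb Q_j(A)\le e^{-\ell},\qquad\kappa\,d(\mathbb P,\mathbb Q_j)\le\sqrt\ell+\sqrt{\ln k}-2x .$$
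*Then $\mathbb P(A)\le4e^{-x^2/2}$.*

*Proof.* On the parameter interval we have $r(1-r)\ge1/(4\kappa)$. So one Bernoulli log-likelihood ratio has mean at most $2\kappa(r-r')^2$ and range at most $4\kappa|r-r'|$. Let $a=d(R,R')$. By Hoeffding's inequality, $\ln(dR/dR')$ exceeds $\kappa a^2+2\kappa ax$ with $R$-probability at most $e^{-x^2}$. As $\kappa\ge1$,
$$R\big\{\ln(dR/dR')>(\kappa a+x)^2-x^2\big\}\le e^{-x^2}.\tag{14}$$

Choose $R_j$ with parameters on the segment between those of $\mathbb P$ and $\mathbb Q_j$, such that
$$\kappa\,d(R_j,\mathbb Q_j)\le\sqrt\ell-x,\qquad\kappa\,d(R_j,\mathbb P)\le(\sqrt{\ln k}-x)_+ .$$
By (14), $R_j(A)\le e^{-x^2}+e^{\ell-x^2}\mathbb Q_j(A)\le2e^{-x^2}$. If $\sqrt{\ln k}\le x$, then $R_j=\mathbb P$ and we are done.

Otherwise let $Z_j=dR_j/d\mathbb P$. These variables are independent under $\mathbb P$, and (14) gives $R_j\{Z_j>ke^{-x^2}\}\le e^{-x^2}$. Put
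$$W=\frac1k\sum_jZ_j\,\mathbb 1\{Z_j\le ke^{-x^2}\}.$$
Under $\mathbb P$ we have $1-e^{-x^2}\le\mathbb EW\le1$ and $\operatorname{Var}W\le e^{-x^2}$. Hence
$$\mathbb P(A)\le\mathbb E[W\mathbb 1_A]+\mathbb E|W-1|\le2e^{-x^2}+e^{-x^2}+e^{-x^2/2}\le 4e^{-x^2/2}.\qquad\square$$

**Theorem 4.** *For every $\delta\in(0,1)$ there is $u_0$, depending only on $\delta$, $q$ and $B$, with the following property. Let $h$ be the only arm dominating $i$, with $\mu_i<\mu_h$. Let these two arms have independent Bernoulli objectives with means in $[\frac12-\rho,\frac12+\rho]$. Then every $(q,B)$-fair policy satisfies, for all integers $u\ge u_0$,*
$$\mathbb P\Big\{\exists n:\ T_h(n)\ge u,\ \ T_i(n)\le(1-\delta)\kappa^{-2}\min\{u,\Phi_{hi}(u)\}\Big\}\le\delta .$$

*Proof.* All limits are as $u\to\infty$. Their rates, and all implied constants, depend only on $\delta$, $q$ and $B$. Fix $x>0$ with $4e^{-x^2/2}=\delta$. Put
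$$y=\kappa^{-2}\min\{u,\Phi_{hi}(u)\},\qquad s=\lfloor(1-\delta)y\rfloor .$$
By (3) and $\kappa^{-2}\ge1/2$,
$$y\ge\tfrac12\min\{u,\tfrac12g_1^{-2}\ln u\}\to\infty.\tag{15}$$

For an integer $m$ with $s<m\le u$, let $A$ be the event that $h$ receives its $m$-th play while $i$ has been played at most $s$ times. It contains the event in the theorem. It is determined by the first $m$ rewards of $h$, the first $s$ rewards of $i$, the rewards of the other arms and the policy's randomisation. For $j\le k$, block $j$ consists of objective $j$ of these $m+s$ rewards. The remaining data are auxiliary. We choose $m$ and $k$ below.

The alternative $\mathbb Q_j$ gives arms $h$ and $i$ a common mean in objective $j$, lying in $(\mu_i^j,\mu_h^j]$. A third arm whose mean is at least one of the two new mean vectors would dominate the original $\mu_i$, so there is no such arm. In the new instance, therefore, $h\in\mathcal A^*$ and $\varepsilon_i=0$. Lemma 2 and Markov's inequality give
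$$\mathbb Q_j(A)\le B(m-s)^{-q}=:e^{-\ell}.$$

*Case 1: $\Phi_{hi}(u)=\frac12H(q\ln u)$.* Take $m=u$ and the common mean $\mu_h^j$. Let $k$ attain the maximum in $H(q\ln u)$, and put $L=\sqrt{q\ln u}+\sqrt{\ln k}$. Since $m-s\ge\delta u$, we have $\ell\ge q\ln u-O(1)$. For $j\le k$,
$$\kappa^2d(\mathbb P,\mathbb Q_j)^2=2\kappa^2sg_j^2\le(1-\delta)L^2.$$

*Case 2: $\Phi_{hi}(u)=H(q\ln g_1^{-2})$ and $g_1^{-2}\le u$.* Take $m=\lfloor y\rfloor$ and the midpoint as the common mean. Let $k$ attain the maximum in $H(q\ln g_1^{-2})$, and put $L=\sqrt{q\ln g_1^{-2}}+\sqrt{\ln k}$. By (3), $L^2=g_k^2\Phi_{hi}(u)\ge\frac12\ln u$. Since $m-s\ge\delta y-1$, (15) gives $\ell\to\infty$ and $\ell\ge q\ln g_1^{-2}-O(1)$. For $j\le k$,
$$\kappa^2d(\mathbb P,\mathbb Q_j)^2=\tfrac12\kappa^2(m+s)g_j^2\le(1-\delta/2)L^2.$$

In both cases $L\to\infty$, $\ell\to\infty$ and $\sqrt\ell+\sqrt{\ln k}\ge L-O(1)$. The hypotheses of Lemma 3 thus hold for large $u$.

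*Case 3: $g_1^{-2}>u$.* Take $m=\lfloor y\rfloor$, $k=1$ and the midpoint. Then $\kappa^2d(\mathbb P,\mathbb Q_1)^2\le ug_1^2\le1$ and $\ell\to\infty$, so Lemma 3 again applies.

In each case $\mathbb P(A)\le\delta$. □

For two arms this determines the optimal number of plays at all large horizons. Take $u=\lceil n/2\rceil$. If $T_h(n)<u$, then $T_i(n)\ge n/2$. Also $\Phi_{hi}(u)\ge\Phi_{hi}(n)\ln u/\ln n$. In the other direction, Algorithm 1 satisfies (7) and $T_i(n)\le T_h(n)+M+1$. So for $B\ge2^q$, as $n\to\infty$ and $\rho\to0$, the least value of $\mathbb ET_i(n)$ over fair policies is
$$(1+o(1))\min\{n/2,\ \Phi_{hi}(n)\}.\tag{16}$$
This holds uniformly in $D$ and in the gaps $g_1,\dots,g_D$.

### 4.2 The minimax projection regret

**Theorem 5.** *Fix $q\ge1$ and $B\ge2^q$. Let $n\to\infty$, with $K$ and $D$ allowed to vary subject to $\ln K=o(\ln n)$ and $K\ln D=o(n)$. Then*
$$\inf_{(q,B)\text{-fair policies}}\ \sup_{\text{instances}}R_p(n)=(1+o(1))\,(K-1)\sqrt{\frac{Dn}K}\,\Big(\sqrt{q\ln n}+\sqrt{\ln D}\Big),$$
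*and Algorithm 1 attains this value.*

*Proof.* Put $L=\sqrt{q\ln n}+\sqrt{\ln D}$.

**Upper bound.** By (8), $\varepsilon_i\sqrt{\mathbb ET_i(n)}\le(1+o(1))L$ uniformly over instances. Fix $h\in\mathcal A^*$. Play $n$ occurs in a round $t\ge n/K$, so Theorem 1 gives $\mathbb ET_h(n)\ge n/K-2$. By the Cauchy–Schwarz inequality,
$$\frac{R_p(n)}{\sqrt D}\le(1+o(1))L\sum_{i\ne h}\sqrt{\mathbb ET_i(n)}\le(1+o(1))L\sqrt{(K-1)\Big(n-\frac nK+2\Big)}.$$

**Lower bound.** Put $u=\lceil n/K\rceil$ and $\varepsilon=L/\sqrt u$, so that $u\to\infty$ and $\varepsilon\to0$. Let all objectives be independent Bernoulli variables, with mean $\frac12+\varepsilon$ for arm 1 and mean $\frac12$ for the other arms. Theorem 4 applies to each pair $(1,i)$ with $\rho=\varepsilon$, so $\kappa\to1$. Since $\ln\varepsilon^{-2}\ge\ln n-\ln(KL^2)$,
$$\sqrt{\Phi_{1i}(u)}\ge\frac{\sqrt{q\ln\varepsilon^{-2}}+\sqrt{\ln D}}\varepsilon\ge\frac{L-\sqrt{q\ln(KL^2)}}\varepsilon=(1-o(1))\sqrt u .$$
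Let $F=\{T_1(n)\ge u\}$. Theorem 4 gives $\mathbb E[T_i(n)\mathbb 1_F]\ge(\mathbb P(F)-o(1))\,n/K$, uniformly over $i\ne1$ and over fair policies. Outside $F$, the arms $i\ne1$ receive at least $(K-1)n/K$ plays in total. Hence
$$\sum_{i\ne1}\mathbb ET_i(n)\ge(1-o(1))(K-1)n/K .$$
Multiplying by $\sqrt D\,\varepsilon$ completes the proof. □

The factor $\sqrt D$ comes only from the Euclidean normalisation of $\Delta_i$. The term $\sqrt{\ln D}$ is a price of fairness. Indeed, $\varepsilon_i$ is at most the gap of arm $i$ in objective 1, so an unfair policy can avoid this term by running a scalar algorithm on that objective.

### 4.3 A lower bound on a fixed instance

**Theorem 6.** *Fix an instance with all means below $\mathbf 1$, and a $(q,B)$-fair policy with $R_p(n)=o(n)$ on it. Every arm with $\varepsilon_i>0$ satisfies $\liminf_n\mathbb ET_i(n)/\ln n\ge q/I_i$.*

*Proof.* Arms of positive gap receive $o(n)$ plays in expectation. Every arm of gap zero has a mean at most that of some optimal arm. By Lemma 2 and (2), the counts of any two arms of gap zero therefore have expected absolute difference $O(1)$. Hence
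$$\mathbb P\{T_h(n)\ge n/(2K)\}\to1\quad\text{for every }h\in\mathcal A^*.\tag{17}$$

Fix $I'>I>I_i$ and an admissible $Q$ with $\mathrm{KL}(P_i,Q)<I$. The continuous function $\psi(x)=\max_{h\in\mathcal A^*}\min_j(\mu_h^j-x^j)$ satisfies $\psi(m(Q))\le0<\psi(\mu_i)$. Mixing $Q$ with $P_i$ does not increase the divergence, so we may assume $\psi(m(Q))=0$. Let $h$ attain this maximum.

Replace $P_i$ by $Q$, and call the resulting law $\mathbb Q$. In the new instance $m(Q)\le\mu_h$, arm $h$ is optimal, and arm $i$ has gap zero. Put $s=\lfloor q\ln n/I'\rfloor$ and $A=\{T_h(n)\ge n/(2K),\ T_i(n)\le s\}$. Lemma 2 gives $\mathbb Q(A)=O(n^{-q})$. By the law of large numbers,
$$\mathbb P(A)\le e^{sI}\mathbb Q(A)+\mathbb P\Big\{\sum_{r\le s}\ln\frac{dP_i}{dQ}(X_{i,r})>sI\Big\}\to0 .$$
With (17), this gives $\mathbb P\{T_i(n)>s\}\to1$. Let $I'\downarrow I_i$. □

Thus a bounded second moment of the imbalance costs exactly twice the logarithmic regret of a bounded first moment. Fan and Glynn (2021) found a related exchange between exploration and regret tails in scalar bandits.

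## 5 Comparing the regret bounds

The comparison is analytical, and we take $q=1$.

**A fixed instance.** The coefficient of $\ln n$ falls from $8/\varepsilon_i^2$ in (1) to $1/I_i\le1/(2\varepsilon_i^2)$. This is also below the Pareto UCB2 coefficient $(1+\alpha)(1+4\alpha)/(2\varepsilon_i^2)$ for every $\alpha>0$.

**Any number of objectives.** The Cauchy–Schwarz inequality gives $(\sqrt{\ln n}+\sqrt{\ln D})^2\le\frac58\cdot8\ln(n\sqrt[4]D)$. When $\ln K=o(\ln n)$, even the coarse bound (8) is therefore at most $\frac58+o(1)$ times (1), uniformly in $D$ and in the gaps. Our lower order terms contain $\ln K$ and are not tuned, so (1) can be smaller at short horizons.

**Small gaps and many objectives together.** Take two arms as in Theorem 4, with means tending to $1/2$. Let all gaps equal $\varepsilon=n^{-a}$ with $0<a<1/2$, and let $D=\lceil n^c\rceil$ with $c\ge0$. By (16), the optimal value of $\varepsilon^2\,\mathbb ET_i(n)/\ln n$ tends to
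$$\max\Big\{(\sqrt{2a}+\sqrt c)^2,\ \tfrac12(1+\sqrt c)^2\Big\},$$
whereas (1) gives $8+2c$. The fixed-instance value $1/2$ is correct only when $c=0$ and $a\le1/4$. With $D=n$, the true constant is at least four times larger. The factor $1/2$ between the two branches is the familiar difference between equal and fully adaptive sampling (Garivier et al., 2016).

## 6 Conclusion

One anytime algorithm plays the whole Pareto front with bounded imbalance on every instance and improves the regret bounds of Drugan and Manderick (2015). Among fair policies, its leading constant is optimal both in the worst case and on each fixed instance with means below one. In the worst case, the horizon and the number of objectives combine as $\sqrt{q\ln n}+\sqrt{\ln D}$.

The lower bounds concern fairness within a run, in the sense of (2), and do not cover policies that only equalise expected counts. The instance-wise bound that is uniform in $D$ is shown to be sharp for independent Bernoulli objectives near $1/2$ and a single dominating arm. Its form for several dominating arms remains open.
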